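\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Reference measures and the curse of dimensionality in penalized martingale transport on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckstein and Kupper compute robust prices by training neural hedges on paths drawn from a reference measure. We determine the worst-case cost of this method for martingale transport with one asset and $T$ dates. Marginals of variance at most one are prescribed at $n$ of the dates, payoffs are $1$-Lipschitz in the maximum norm, the penalty is exponential, and the accuracy $\eps$ is small with $T\ge\eps^{-3}$.

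Networks of width $T^{\Theta(1/\eps^2)}$ are necessary and sufficient for every $n$. Yet there are marginals with at most four atoms for which every payoff-independent reference measure needs $e^{\Omega(n)}$ sample paths. For hedges with polynomially bounded positions and Lipschitz constants, an explicit Markov chain needs $T^{O(n+1/\eps^2)}$ paths, and the order of this exponent is optimal among measures chosen before the marginals. If the sampling measure follows the current hedge while the output layer is trained, the total cost falls to $T^{O(1/\eps^2)}$. No method that sees the payoff only through evaluations has an exponent of smaller order.
\end{abstract}

\section{Introduction}

We consider the martingale transport problem \cite{BHP}
\[
\phi(f)=\sup_{\pi\in\cQ}\int f\,d\pi ,
\]
where $\cQ$ consists of the laws of real martingales over $T$ dates with given marginals at $n$ of these dates. Eckstein and Kupper \cite{EK} approximate it by
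\[
\phi^m_{\theta,\gamma}(f)=\inf_{h\in\cH^m}\Big\{p(h)+\int\beta_\gamma(f-h)\,d\theta\Big\}.
\]
Here $\cH^m$ is a class of hedges built from networks of width $m$, and $p(h)$ is the price of $h$. The integral penalizes violations of $h\ge f$, and is estimated by sampling from a \emph{reference measure} $\theta$.

A linear program on a grid has a number of variables exponential in $T$, and networks and sampling are meant to avoid this growth. The convergence theorems of \cite{EK} do not say whether they do. The experiments there show that the choice of $\theta$ matters, and lead to two proposals: to design $\theta$ well \cite[Section 4.4]{EK}, and to update it \cite[Section 4.5]{EK}. We ask how far each of them can go.

\paragraph{Summary of the approach}
A martingale of variance one makes about $\eps^{-2}$ moves of size $\eps$. A Lipschitz payoff sees little more than the dates and directions of these moves, so a hedge needs only $T^{O(1/\eps^2)}$ states of memory. If few marginals are prescribed, the small moves can also be removed from the model. It then suffices to test hedges on paths that rarely change.

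With many marginals this fails. A large move of small probability must be compensated by a small move on the remaining paths. Suitable marginals force this compensation to show on nearly every path, once in every two maturities. A typical path of an optimal model then carries of order $n$ bits of information about the payoff, and a measure chosen without the payoff almost never produces such a path.

\paragraph{Related literature}
The method of \cite{EK} was extended to several assets in \cite{EGLO}, with a convergence theorem but no rate. The lack of accuracy guarantees is still named as its weakness in \cite{CLS}. Guo and Ob\l\'oj \cite{GO} relax the martingale constraint in a linear program and obtain rates for two dates. Zhou, Blanchet and Glynn \cite{ZBG} relax the marginals instead. Penalization rates for transport without a martingale constraint are given in \cite{EN}, and hardness results for that problem in \cite{AB}. That sampled constraints should be drawn from a law close to the unknown optimum is a familiar concern in approximate dynamic programming \cite{dFVR}.

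We borrow two main ideas. The discretization of paths at level crossings is that of Dolinsky and Soner \cite{DS}. The reduction to a Markov problem by an auxiliary state, with the resulting recursion for the entropic problem, is used by Engstr\"om, K\"allblad and Karlsson \cite{EKK} for payoffs that come with such a state. Other sources are credited where they are used.

\paragraph{Contribution}
The main results concern the reference measure. Theorem \ref{thm:four} shows that no payoff-independent choice avoids an exponential number of samples, even if it is tailored to the marginals. Theorems \ref{thm:lazy} and \ref{thm:lower} identify a best universal choice. Theorem \ref{thm:update} shows that resampling during training removes the exponential cost. In the setting of Section \ref{sec:ref}, the worst-case orders are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Resource & Necessary & Sufficient\\
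\midrule
Samples, $\theta$ fixed before all data & $T^{c(n+1/\eps^2)}$ & $T^{C(n+1/\eps^2)}$\\
Samples, $\theta$ fitted to the marginals & $e^{cn}T^{c/\eps^2}$ & $T^{C(n+1/\eps^2)}$\\
Network width & $T^{c/\eps^2}$ & $T^{C/\eps^2}$\\
Total cost with resampling & $T^{c/\eps^2}$ & $T^{C/\eps^2}$\\
\bottomrule
\end{tabular}
\end{center}
In the second row, a factor $\log T$ in the coefficient of $n$ remains open. Our constants are large, so the upper bounds describe growth and are not practical parameter choices.

\paragraph{Structure of the paper}
Section \ref{sec:ref} treats fixed reference measures, and Section \ref{sec:net} treats networks and their training. Section \ref{sec:ex} describes the models behind the lower bounds. The proofs are in Section \ref{sec:proofs}, with one auxiliary estimate in the appendix.

\section{Penalization with a fixed reference measure}\label{sec:ref}

For a path $x\in\R^T$ put $x_0=0$, $\Delta x_t=x_t-x_{t-1}$ and $\|x\|=\max_t|x_t|$. A \emph{payoff} is a function $f:\R^T\to\R$ that is $1$-Lipschitz for this norm. Let $\cT\subseteq\{1,\dots,T\}$ be any set of $n$ \emph{maturities} containing $T$. The \emph{marginals} $(\mu_t)_{t\in\cT}$ are always centered, increasing in convex order, and of variance at most one. The set $\cQ$ consists of the laws of martingales $X$ with $X_0=0$ and $X_t\sim\mu_t$ for $t\in\cT$. By Doob's inequality these satisfy $\E\|X\|^2\le4$.

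A hedge and its price are
\[
h(x)=\sum_{t\in\cT}h_t(x_t)+\sum_{t=1}^Tg_t(x_1,\dots,x_{t-1})\Delta x_t,
\qquad p(h)=\sum_{t\in\cT}\int h_t\,d\mu_t .
\]
The class $\cH^m$ contains the hedges in which all $h_t$ and $g_t$ are ReLU networks with two hidden layers of width $m$, and
\begin{equation}\label{eq:bounds}
\operatorname{Lip}(h_t),\ \operatorname{Lip}(g_t),\ \sup|g_t|\ \le\ T^\kappa .
\end{equation}
Here $\kappa\ge3$ is an absolute constant, fixed in the proof of Theorem \ref{thm:width}. The bounds \eqref{eq:bounds} play the role of the compact parameter sets in \cite[Proposition 3.7]{EK}. Our lower bounds remain true without them. Note that $p(h)=\int h\,d\pi$ for $\pi\in\cQ$, so that
\[
\phi^m(f):=\inf\{p(h):h\in\cH^m,\ h\ge f\}\ \ge\ \phi(f).
\]

We use the penalty $\beta_\gamma(z)=\gamma^{-1}e^{\gamma z-1}$. Minimizing over the constant part of $h$ gives
\begin{equation}\label{eq:lse}
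\phi^m_{\theta,\gamma}(f)=\inf_{h\in\cH^m}\Big\{p(h)+\frac1\gamma\log\int e^{\gamma(f-h)}\,d\theta\Big\}\le\phi^m(f).
\end{equation}
This value is nondecreasing in $\gamma$. We write $\theta_N$ for the empirical measure of $N$ independent paths from $\theta$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We assume
\[
0<\eps\le\eps_0\qquad\text{and}\qquad T\ge\eps^{-3},
\]
where $\eps_0$ is a sufficiently small absolute constant.

\subsection{An obstruction for every reference measure}

\begin{theorem}\label{thm:four}
Let $n\ge6$ and $m\ge C$. There are marginals, each with at most four atoms, with the following property. For every $\theta\in\mathcal P(\R^T)$ there is a payoff $f$ such that, for each $N$, with probability at least $1-Ne^{-(n-3)/16}$,
\[
\phi^m_{\theta_N,\gamma}(f)\le\phi(f)-\tfrac1{128}\qquad\text{for all }\gamma>0 .
\]
On the same event, this holds with any probability measure on the $N$ sampled paths in place of $\theta_N$.
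\end{theorem}

The proof gives a hedge that is too cheap by $1/128$ and dominates $f$ on every sampled path. The conclusion therefore also holds for the $L^p$ penalties of \cite{EK}. The last sentence of the theorem covers importance weighting. It also covers updates of $\theta$ carried out by acceptance and rejection, as in \cite[Section 4.5]{EK}, if $N$ counts all proposals from $\theta$.

\subsection{An optimal universal reference measure}

Let $\theta^\circ$ be the law of the following Markov chain started at $0$. At each date it stays where it is with probability $1-1/T$. Otherwise it moves to an independent standard Cauchy variable. This measure depends only on $T$.

\begin{theorem}\label{thm:lazy}
Let $m\ge T^{C/\eps^2}$ and $\gamma\ge C\eps^{-1}(n+\eps^{-2})\log T$. Then
\[
|\phi^m_{\theta^\circ,\gamma}(f)-\phi(f)|\le\eps
\]
for all marginals and payoffs. If $N\ge T^{C(n+1/\eps^2)}$, then with probability at least $9/10$ the same holds for $\theta^\circ_N$, simultaneously for all marginals and payoffs.
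\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m\ge C$.
\begin{itemize}
\item[(a)] Put $I=c(n+\eps^{-2})\log T$. For every $\theta$ there are marginals and a payoff $f$ such that
\begin{itemize}
\item[(i)] $\phi^m_{\theta,\gamma}(f)\le\phi(f)-2\eps$ for all $\gamma\le I/\eps$;
\item[(ii)] if $N\le e^I$, then with probability at least $9/10$ one has $\phi^m_{\theta_N,\gamma}(f)\le\phi(f)-2\eps$ for all $\gamma$.
\end{itemize}
\item[(b)] Put $I=c(n+\eps^{-2}\log T)$. There are marginals such that, for every $\theta$, some payoff satisfies (i) and (ii).
\end{itemize}
\end{theorem}

For a bounded number of maturities, the required penalty factor is thus of exact order $\eps^{-3}\log T$, and knowing the marginals does not improve this order. A polylogarithmic factor also suffices when every date is a maturity, provided the marginals come from a smooth surface of call prices.

\begin{proposition}\label{prop:smooth}
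Let $(p_s)_{0<s\le1}$ be centered probability densities on an open interval $O$, with variances at most one that tend to zero as $s\to0$. Suppose that $p_s(k)$ and $\partial_s\int(x-k)^+p_s(x)\,dx$ are continuous and strictly positive on $(0,1]\times O$. Suppose also that $\|p_{s'}-p_s\|_{L^1}\le A\log(s'/s)$ for some $A$ and all $s<s'$.

Let $n=T$, and let $\mu_t$ have density $p_{t/T}$. There is $C'$, depending only on $\eps$ and $(p_s)$, such that $|\phi^m_{\theta^\circ,\gamma}(f)-\phi(f)|\le\eps$ for all payoffs whenever $m\ge T^{C/\eps^2}$ and $\gamma\ge C'(\log T)^2$.
\end{proposition}

The assumptions hold for the Bachelier and Black--Scholes marginals after centering and scaling. The proposition concerns the penalty factor only, and we claim no sample bound in this case.

\section{Networks and updated reference measures}\label{sec:net}

In contrast to the number of samples, the required width does not grow with $n$.

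\begin{theorem}\label{thm:width}
(a) If $m\ge T^{C/\eps^2}$, then $\phi^m(f)\le\phi(f)+\eps$ for all marginals and payoffs.

(b) There are marginals such that, if $m\le T^{c/\eps^2}$, some payoff has $\phi^m(f)>\phi(f)+\eps$.
\end{theorem}

The hidden layers in (a) depend only on $T$ and $\eps$, so only output weights $\xi$ need training. We do this on a grid, with a rounded payoff $\tilde f$. Each step draws one path from the law with density proportional to $\exp(\gamma(\tilde f-h_\xi))$ and makes a projected gradient step. This law is given by the formula \cite[(2.6)]{EK} for the primal optimizer, evaluated at the current hedge. It can be sampled directly, without rejection.

\begin{theorem}\label{thm:update}
(a) For all marginals and payoffs, the procedure specified in Section \ref{sec:sgd} returns $h\in\cH^m$, with $m\le T^{C/\eps^2}$, such that $h\ge f$ everywhere and $\E\,p(h)\le\phi(f)+\eps$. It uses at most $T^{C/\eps^2}$ arithmetic operations, random draws, and evaluations of $\exp$, of $f$ and of call prices.

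(b) There are marginals with the following property. Every randomized method that sees the payoff only through evaluations, and finds $\phi(f)$ within $\eps$ with probability at least $2/3$ for each payoff, needs $T^{c/\eps^2}$ evaluations in the worst case.
\end{theorem}

For fixed $\eps$ and $n=T$, Theorems \ref{thm:four} and \ref{thm:update} separate fixed from updated reference measures exponentially.

\section{Examples}\label{sec:ex}

\begin{example}[Information in the small moves]\label{ex:small}
Label the maturities $1,\dots,n$, with $n\ge6$. Put $k=\lfloor n/2\rfloor-1$ and $a=1/(2k)$. For $b\in\{-1,1\}^k$ we define a martingale law $\pi_b$. It moves only at the first $2k+2$ maturities and is absorbed at $\pm1$.

Let $X_1=\pm\frac12$ with equal probabilities, and then let $X_2$ be $0$ or $2X_1$ with equal probabilities. For $j=1,\dots,k$ put $\iota_j=2X_1b_j$. If $X_{2j}=0$, then
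\[
X_{2j+1}=\begin{cases}\iota_j&\text{with probability }a/(1+a),\\-a\iota_j&\text{otherwise.}\end{cases}
\]
From $-a\iota_j$ the process moves to $-\iota_j$ with probability $a$, and back to $0$ otherwise.

Each $\pi_b$ is symmetric under $x\mapsto-x$, and the law of $|X_t|$ does not depend on $b$. Hence all $\pi_b$ have the same marginals. Their supports are $D_1=\{\pm\frac12\}$, $D_{2j}=\{0,\pm1\}$ and $D_{2j+1}=\{\pm a,\pm1\}$. A path is never absorbed with probability
\begin{equation}\label{eq:survive}
\frac12\Big(\frac{1-a}{1+a}\Big)^k\ge\frac12\Big(1-\frac1k\Big)^k\ge\frac18,
\end{equation}
and every such path determines $b$.
\end{example}

\begin{example}[Information in the dates of large moves]\label{ex:dates}
Put $r=32\eps$, $k=\lfloor1/(16r^2)\rfloor$ and $L=\lfloor(T-1)/(2k)\rfloor\ge T^{1/3}$. Divide the first $2kL$ dates into $2k$ blocks, and index the dates of each block by $\mathbb Z_L$. Fix $b\in\mathbb Z_L^k$ and draw independent uniform $i_1,\dots,i_k\in\mathbb Z_L$. The process makes a step $\pm2r$ at date $i_j$ of block $2j-1$, and another at date $i_j+b_j$ of block $2j$. At date $T$ it makes a step $\pm\frac12$. All signs are independent and fair.

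This martingale has variance at most $3/4$. Its law at any one date involves only one of the random step dates, which is uniform. So its marginals do not depend on $b$. Let $A_b\subset\R^{T-1}$ be the support of $X'=(X_1,\dots,X_{T-1})$. The sets $A_b$ are disjoint subsets of $(2r\mathbb Z)^{T-1}$ of equal size, and $X'$ is uniform on $A_b$. There are $L^k\ge T^{c/\eps^2}$ of them. The payoffs
\[
f_b(x)=\big(r-\dist(x',A_b)\big)^+
\]
are positive on disjoint sets, and $\phi(f_b)=r$.
\end{example}

\begin{example}[Information in the marginals]\label{ex:marg}
For $b\in\{1,\dots,T\}^n$ put $a_j=((j-1)T+b_j)/(nT)$. Let the marginal at the $j$th maturity $t_j$ be uniform on $\{\pm a_j\}$. The hedge $h_b(x)=2nT\sum_j\big||x_{t_j}|-a_j\big|$ is nonnegative and has price zero. The $T^n$ sets $\{h_b<1\}$ are disjoint.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Theorems \ref{thm:four} and \ref{thm:lower}}

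\begin{lemma}\label{lem:trap}
Let $h\ge f$ and $p(h)=\phi(f)$. Let $w$ be a hedge with $0\le w\le1$ and $p(w)\ge1/8$, such that $h-\eta w\in\cH^m$ for $0\le\eta\le r$. Suppose that $E=\{h-f<rw\}$ has $\theta(E)\le e^{-I_0}$, where $I_0>0$. Then
\[
\phi^m_{\theta,\gamma}(f)\le\phi(f)-\eta/8+\eta/I_0\qquad\text{for }0<\eta\le r\text{ and }\gamma\le I_0/\eta .
\]
Moreover, with probability at least $1-Ne^{-I_0}$, every probability measure $\vartheta$ on $N$ paths sampled from $\theta$ satisfies $\phi^m_{\vartheta,\gamma}(f)\le\phi(f)-r/8$ for all $\gamma$.
\end{lemma}

\begin{proof}
The function $f-h+\eta w$ is at most $\eta$ on $E$ and at most $0$ elsewhere. Insert $h-\eta w$ in \eqref{eq:lse}. For $\gamma=I_0/\eta$ the integral is at most $2$, and monotonicity covers smaller $\gamma$. If no sampled path lies in $E$, take $\eta=r$. The integral against $\vartheta$ is then at most $1$.
\end{proof}

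\emph{Proof of Theorem \ref{thm:four}.}
We use Example \ref{ex:small}. All functions depend only on the values $x_1,\dots,x_{2k+2}$ at the first maturities, and positions are held from one maturity to the next.

1) Let $\chi$ be the odd continuous function that is $0$ on $[0,\frac12]$, affine on $[\frac12,1]$ and $1$ on $[1,\infty)$. Let $s(x)$ be $2x_1$ clipped to $[-1,1]$. Let $A$ be the set of paths in $D=\prod_tD_t$ that never move again after reaching $\pm1$. On $A$ define
\[
F_b(x)=s(x)\sum_{j=1}^kb_j\big(\chi(x_{2j+1})-\chi(x_{2j})\big).
\]
At most one summand is nonzero, so $|F_b|\le1$. Two paths of $A$ at distance less than $\frac12$ have the same $x_1$ and the same values $\chi(x_t)$. Hence $F_b$ is $4$-Lipschitz. Extend it to all paths with the same bound and Lipschitz constant.

Put
\[
H_b(x)=\sum_{j=1}^k\Big[b_js(x)(x_{2j+1}-x_{2j})+a\big(1-|\chi(x_{2j+1})|\big)\Big]
\]
and $w(x)=1-|\chi(x_{2k+2})|$. By \eqref{eq:survive}, $p(w)\ge1/8$. For $x\in A$,
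\begin{equation}\label{eq:slack}
\begin{split}
H_b(x)-F_b(x)&=\sum_j\big(a+b_js(x)x_{2j+1}\big)1_{\{|x_{2j+1}|=a\}}\\
&=\frac1k\,\#\{j:x_{2j+1}=a\,b_js(x)\}.
\end{split}
\end{equation}
This is nonnegative, and it vanishes $\pi_b$-almost surely. If $x\in A$ and $w(x)\ne0$, then $|x_{2j+1}|=a$ for all $j$. By Hoeffding's inequality, for each $x\in A$ the fraction of $b$ with $(H_b-F_b)(x)<w(x)/4$ is therefore at most $e^{-k/8}$.

2) To extend these properties to all paths, set
\[
\tilde H_b=H_b+C_1k\sum_{t=2}^{2k+2}\chi(x_{t-1})(x_{t-1}-x_t)+C_2k^2\sum_{t=1}^{2k+2}\dist(x_t,D_t).
\]
The added terms have price zero and vanish on $A$. On $D\setminus A$ the first sum is at least $\frac12$, while $|H_b|\le3k$. For large $C_1$ we thus have $\tilde H_b-F_b\ge1$ on $D\setminus A$.

For a general $x$, let $y\in D$ be nearest to it in each coordinate. The positions are bounded and Lipschitz, and $\|y\|\le1$. So $F_b$, $w$ and the first two terms of $\tilde H_b$ change by at most $CC_1k^2\|x-y\|$ between $y$ and $x$. For large $C_2$ it follows that
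\[
(\tilde H_b-F_b-\eta w)(x)\ge(\tilde H_b-F_b-\eta w)(y)\qquad\text{for }0\le\eta\le1 .
\]

3) Put $f_b=F_b/4$ and $h_b=\tilde H_b/4$. Then $h_b\ge f_b$, with equality $\pi_b$-almost surely, and hence $p(h_b)=\phi(f_b)$. Each network in $h_b-\eta w$ has a bounded number of units, and \eqref{eq:bounds} holds since $Ck^2\le T^3$. Every path lies in at most a fraction $e^{-k/8}$ of the sets $\{h_b-f_b<w/16\}$. One of these sets therefore has $\theta$-measure at most $e^{-k/8}$. Apply Lemma \ref{lem:trap} with $r=1/16$ and $I_0=k/8\ge(n-3)/16$. \qed

\medskip
\emph{Proof of Theorem \ref{thm:lower}.}
Given $\theta$, Lemma \ref{lem:trap} applies in three ways, each time for a suitable $b$:
\begin{itemize}
\item to Example \ref{ex:small} as above, with $I_0\ge(n-3)/16$, if $n\ge6$;
\item to Example \ref{ex:dates}, with $f=f_b$, $h=r$, $w=1$ and $I_0=k\log L\ge c\eps^{-2}\log T$;
\item to Example \ref{ex:marg}, with $f=0$, $h=h_b$, $w=r=1$ and $I_0=n\log T$.
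\end{itemize}
In the first two cases the marginals do not depend on $\theta$. In all three, $r\ge32\eps$. For (a) take the case with the largest $I_0$, and for (b) the better of the first two. Then $I_0\ge16$ if $\eps_0$ is small. The claims follow with $\eta=32\eps$ and $I\le I_0/32$. \qed

\subsection{Proof of Theorem \ref{thm:lazy}}

For an integer $q\ge1$ put $K=q^2$, and define step sizes and their sums of squares by
\[
s_j=\frac q{K+1-j}\quad(1\le j\le K),\qquad V_j=\sum_{i\le j}s_i^2\quad(0\le j\le K).
\]
Comparison with an integral gives $1+V_j\ge K/(K-j+1)$. Hence
\begin{equation}\label{eq:steps}
s_{j+1}\le\frac2q(1+V_j)\quad\text{for }j<K,\qquad V_K\ge K .
\end{equation}
Write $\#y$ for the number of dates with $\Delta y_t\ne0$.

We use Skorokhod's embedding \cite[Appendix I]{HH}: a square integrable martingale started at $0$ has the law of $(B_{\tau_t})_t$, for a Brownian motion $B$ and integrable stopping times $\tau_1\le\dots\le\tau_T$.

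\begin{lemma}\label{lem:sparse}
Every $X$ with law in $\cQ$ can be coupled with some $Y$ with law in $\cQ$ such that $\#Y\le n+K$ and $\E\|X-Y\|\le12/q$.
\end{lemma}

\begin{proof}
Write $X_t=B_{\tau_t}$. Let $\zeta_0=0$, let $\zeta_j$ be the first time after $\zeta_{j-1}$ at which $B$ has moved by $s_j$, and let $\zeta_{K+1}=\infty$. With $t^+$ the first maturity not before $t$, put
\[
\sigma_t=\min\{\zeta_j:\zeta_j\ge\tau_t\}\wedge\tau_{t^+},\qquad Y_t=B_{\sigma_t}.
\]
These stopping times increase, are bounded by $\tau_T$, and equal $\tau_t$ at maturities. So the law of $Y$ is in $\cQ$. They take at most $n+K$ nonzero values, so $\#Y\le n+K$.

Let $j$ be the last index with $\zeta_j\le\tau_T$. Orthogonality of increments gives $\E V_j\le\E\tau_T\le1$. On $\{j<K\}$ we have $\|X-Y\|\le2s_{j+1}$, which contributes at most $8/q$ by \eqref{eq:steps}. The event $\{j=K\}$ has probability at most $1/K$, and contributes at most $4/q$ by the Cauchy--Schwarz inequality.
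\end{proof}

The upper bound in Theorem \ref{thm:lazy} follows from \eqref{eq:lse} and Theorem \ref{thm:width}(a), which is proved independently below. We prove the lower bound.

1) Put $R=T^{\kappa+2}$ and $\eta=T^{-2\kappa-4}$. Let $h\in\cH^m$ and $z=f-h$. By \eqref{eq:bounds}, $|z(x)-z(y)|\le C/T$ whenever $\|y\|\le R$ and $\|x-y\|\le\eta$. Also $|z(y)-z(0)|\le CT^{\kappa+1}\|y\|$ for all $y$. If $Y$ has law in $\cQ$ and $\bar Y$ is $Y$ clipped to $[-R,R]$, then $\#\bar Y\le\#Y$ and
\[
\E|z(Y)-z(\bar Y)|\le CT^{\kappa+1}\E\|Y\|^2/R\le C/T .
\]

Suppose that a probability measure $\vartheta$ satisfies
\begin{equation}\label{eq:ball}
\vartheta\{x:\|x-y\|\le\eta\}\ge T^{-C(1+\#y)}
\end{equation}
for every value $y$ of $\bar Y$. Restrict the integral in \eqref{eq:lse} to this ball, and then average over $y$. Since $p(h)=\E h(Y)$, we get
\begin{equation}\label{eq:laplace}
\phi^m_{\vartheta,\gamma}(f)\ge\E f(Y)-\frac CT-\frac{C(1+\E\#Y)\log T}\gamma .
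\end{equation}

2) Under $\theta^\circ$, the dates of change are those of $y$ with probability at least $T^{-\#y}/4$. If $\|y\|\le R+1$, each new value is within $\eta/2$ of that of $y$ with probability at least $c\eta/R^2$. So $\theta^\circ$ satisfies \eqref{eq:ball} for all such $y$, even with radius $\eta/2$.

Apply \eqref{eq:laplace} to the process of Lemma \ref{lem:sparse} with $q=\lceil24/\eps\rceil$, and take the supremum over $X$. As $C/T\le\eps/4$, this proves the claim for $\theta^\circ$.

3) Rounding a path to $(\eta\mathbb Z)^T$ moves it by at most $\eta/2$ and adds no changes. There are at most $T^{C(n+K)}$ rounded paths with $\|y\|\le R+1$ and $\#y\le n+K$. By Chernoff's bound, the ball of radius $\eta/2$ around one of them receives less than half of its mass under $\theta^\circ_N$ with probability at most $\exp(-NT^{-C(n+K)}/8)$.

For $N$ as in the theorem, a union bound shows that with probability at least $9/10$ the measure $\theta^\circ_N$ satisfies \eqref{eq:ball} for all $y$ with $\|y\|\le R$ and $\#y\le n+K$. This event involves neither the marginals nor the payoff. \qed

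\subsection{Proof of Proposition \ref{prop:smooth}}

By \eqref{eq:laplace} and Theorem \ref{thm:width}(a), it suffices to couple each $X$ with law in $\cQ$ to some $Y$ with law in $\cQ$ such that $\E\|X-Y\|\le\eps/2$ and $\E\#Y\le C'\log T$.

We use an observation familiar from \cite{HK}. If $\nu\le\nu'$ in convex order, the same holds after removing their common part $\nu\wedge\nu'$. By Strassen's theorem, some martingale coupling then moves only the mass $(\nu-\nu')^+$. We call such a coupling \emph{lazy}.

1) Write $X_t=B_{\tau_t}$ and fix small $\delta,s_0>0$. We may assume $T\ge1/s_0$, since otherwise $Y=X$ will do. There is a compact interval $D_0\subset O$, independent of $T$ and $X$, which $B$ leaves before $\tau_T$ with probability at most $\delta$. At an infinite end of $O$ this is Doob's inequality. At a finite left end $a$, Doob's inequality for $(a+2\eta-B)^+$ bounds the probability of reaching $a+\eta$ by $2\mu_T((a,a+2\eta))$, which tends to zero with $\eta$. A finite right end is symmetric.

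Take a bounded open interval $D\supset D_0$ with closure in $O$. Put $t_0=\lceil s_0T\rceil$ and $b_t(k)=\int(x-k)^+\,d(\mu_t-\mu_{t-1})$. Let $\varphi$ be the triangular density on $[-\rho,\rho]$. By uniform continuity and positivity, there is $\rho\le\delta$, independent of $T$ and smaller than $\dist(D_0,D^c)$, such that on $D$
\begin{equation}\label{eq:dom}
(1-\delta)\,\mu_t*\varphi\le\mu_t\quad(t\ge t_0),\qquad(1-\delta)\,b_t*\varphi\le b_t\quad(t>t_0).
\end{equation}

Shift the lattice $\rho\mathbb Z$ by an independent uniform variable on $[0,\rho]$. Let $\sigma_t$ be the first time from $\tau_t$ on at which $B$ is on this lattice. The martingale $Z_t=B_{\sigma_t}$ has marginals $\mu_t*\varphi$ and stays within $\rho$ of $X$. After the first date its nonzero increments have size at least $\rho$, so their expected number is at most $\rho^{-2}$.

2) Let $\zeta$ be the exit time of $B$ from $D$. Toss an independent coin with success probability $1-\delta$. Call a path \emph{active} at date $t\ge t_0$ if the toss succeeded and $\sigma_t<\zeta$. Let $\alpha_t$ be the law of $Z_t$ restricted to this event. By \eqref{eq:dom}, $\alpha_t\le\mu_t$.

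Set $Y_{t_0}=Z_{t_0}$ on active paths. On the others, draw $Y_{t_0}$ from the normalized measure $\mu_{t_0}-\alpha_{t_0}$. At a date $t>t_0$ make two martingale moves.

First move the paths that were active at $t-1$ to $B_{\sigma_t\wedge\zeta}$, and call the resulting law $\nu_t$. This move leaves call prices with strikes outside $D$ unchanged, and raises the others by at most $(1-\delta)b_t*\varphi$. By \eqref{eq:dom}, $\nu_t\le\mu_t$ in convex order. Then apply a lazy coupling from $\nu_t$ to $\mu_t$. Since $\alpha_t\le\nu_t\wedge\mu_t$, this can be done without moving a path that is active at $t$. The second move occurs with probability at most $\|\mu_t-\mu_{t-1}\|_{\rm TV}$ plus the probability of the first.

Finally, take the Markov martingale up to date $t_0$ built from lazy couplings. Draw $Y_1,\dots,Y_{t_0-1}$ from its conditional law given the endpoint $Y_{t_0}$.

3) The law of $Y$ is in $\cQ$, and $\E\#Y\le3+2\rho^{-2}+A\log T$. With probability at least $1-2\delta$ the path is active up to $T$, and then $Y_t=Z_t$ for all $t\ge t_0$. By the Cauchy--Schwarz and Doob inequalities,
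\[
\E\|X-Y\|\le\rho+4\sqrt{2\delta}+4\sqrt{\operatorname{Var}(p_{2s_0})}.
\]
This is at most $\eps/2$ for small $\delta$ and $s_0$. \qed

\subsection{Proof of Theorem \ref{thm:width}}\label{sec:width}

(a) Put $q=\lceil110/\eps\rceil$, and let $K$, $s_j$ and $V_j$ be as above. Set
\[
L=qKT,\qquad\lambda=340KL^2T^2,\qquad\ell=\lambda Tq,\qquad G=\{i/\ell:i\in\mathbb Z,\ |i|\le\ell^2\}.
\]
Since $T\ge\eps^{-3}$, these numbers and $|G|$ are at most $T^C$. Write $u_t(k)=\int(x-k)^+\,d\mu_t$.

1) \emph{Coding a path.} We follow $y\in G^T$ by a path $z$ started at $0$, which has $K$ steps of sizes $s_1,\dots,s_K$ to use in this order. At date $t$ it takes its next step towards $y_t$ as long as a step remains and that step would not pass $y_t$. Its position afterwards is $z_t$. The \emph{code} of $y$ lists the signed number of steps taken at each date. There are at most $(2T+1)^K$ codes, and $\|z\|\le\min\{\|y\|,qK\}$.

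Let $V=V_j$, where $j$ is the total number of steps taken. If $j<K$ then $\|y-z\|\le s_{j+1}$, and in any case $\|y-z\|\le2\|y\|$. By \eqref{eq:steps},
\begin{equation}\label{eq:err}
\|y-z\|\le\frac2q(1+V)+2(\|y\|-q)^+ .
\end{equation}
A step of size $s$ from $a$ to $a'$ at date $t$ satisfies $2y_t(a'-a)-(a'^2-a^2)\ge s^2$. Summing over the steps, and then summing by parts, gives
\begin{equation}\label{eq:V}
V\le2z_Ty_T-z_T^2-2\sum_tz_{t-1}\Delta y_t .
\end{equation}

Let $e_t$ be $\max_{i\le t}|y_i-z_i|$ rounded up to a multiple of $1/\ell$. The \emph{state} $\omega_t$ consists of the code up to $t$, of $y_t$ and of $e_t$. It is a function of $(\omega_{t-1},y_t)$ and takes at most $T^{CK}$ values. The rounded payoff $\tilde f(y)=f(z)+e_T$ depends only on $\omega_T$, and $f\le\tilde f\le f+2e_T$.

2) \emph{A hedge on the grid.} Let $\Xi$ be the set of $\xi=(a,b)$ with $\sum_{k\in G}|a_{t,k}|\le\lambda$ for $t\in\cT$ and $|b_t(\omega)|\le\lambda$ for all $t,\omega$. Put
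\begin{align*}
h_\xi(y)&=\sum_{t\in\cT}\sum_{k\in G}a_{t,k}\big((y_t-k)^+-u_t(k)\big)+\sum_{t=1}^Tb_t(\omega_{t-1})\Delta y_t,\\
v(\xi)&=\max_{y\in G^T}\,(\tilde f-h_\xi)(y).
\end{align*}
We claim that
\begin{equation}\label{eq:grid}
\min_\Xi v\le\phi(f)+91/q .
\end{equation}

By the minimax theorem, the left side is the maximum of $\E\tilde f(X)-\lambda\delta$ over random paths $X$ in $G^T$, where
\[
\delta=\sum_{t\in\cT}\max_{k\in G}\big|\E(X_t-k)^+-u_t(k)\big|+\sum_{t=1}^T\E\big|\E[\Delta X_t\mid\omega_{t-1}]\big| .
\]
This objective depends only on the laws of the pairs $(\omega_{t-1},X_t)$. By induction, these laws do not change if each $X_t$ is drawn from its conditional law given $\omega_{t-1}$. We may thus assume that conditioning on $\omega_{t-1}$ is the same as conditioning on the whole past.

The martingale part $M$ of $X$ then satisfies $\E\|X-M\|\le\delta$, and $|\E(M_t-k)^+-u_t(k)|\le\delta$ for $t\in\cT$ and $k\in G$. For all real $k$ the last bound holds with $\bar\delta=\delta+1/\ell$. Between grid points this is because the difference is $1$-Lipschitz. Beyond $\pm\ell$, both call prices minus $(-k)^+$ are nonnegative and decrease in $|k|$, from values at most $\delta+1/(4\ell)$.

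Lemma \ref{lem:cal} now gives $Y$ with law in $\cQ$ such that
\[
\varrho:=\E\|X-Y\|\le6T/L+25L^2T^2\bar\delta .
\]
Since $2z_TY_T-z_T^2\le Y_T^2$, inequality \eqref{eq:V} for $X$ yields $\E V\le1+2qK(\varrho+\delta)$. Moreover $\E(\|X\|-q)^+\le\E\|Y\|^2/(4q)+\varrho\le1/q+\varrho$. So \eqref{eq:err} gives
\[
\E e_T\le1/\ell+6/q+6K(\varrho+\delta).
\]
Altogether,
\[
\E\tilde f(X)\le\phi(f)+\varrho+2\E e_T\le\phi(f)+90/q+\lambda\bar\delta .
\]
As $\lambda/\ell\le1/q$, this proves \eqref{eq:grid}.

3) \emph{Networks for the positions.} Fix any $\xi\in\Xi$. Given the earlier code, the next entry of the code is a nondecreasing function of $y_t$. Hence the paths with a given code up to $t$, a given $y_t$, and $e_t\le e$ form a box $Q=\prod_{i\le t}Q_i$ of intervals of $G$. For each of the $2\ell^2+1$ values of $e$, these boxes are disjoint. By summation by parts in $e$, the function $b_{t+1}(\omega_t)$ is a linear combination of their indicators, with coefficients bounded by $2\lambda$.

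Put $\lambda'=2\lambda(2\ell^2+1)$ and $J=\lambda'T^2q$. Divide each gap between neighbouring points of $G$ into $J$ equal open intervals. For $j\le J$, remove the $j$th interval from every gap. Each remaining component of $\R$ contains exactly one point of $G$. This defines a rounding $x\mapsto y^j(x)$ off the removed intervals, with
\[
|x-y^j(x)|\le r(x):=1/\ell+(|x|-\ell)^+ .
\]

Let $\chi^j_{Q_i}$ be $1_{Q_i}\circ y^j$, interpolated linearly on the removed intervals. Up to a constant, it is a linear combination of at most four ReLU units. Replace each indicator $1_Q$ by
\[
\psi^j_Q(x)=\Big(1-2\sum_i\big(1-\chi^j_{Q_i}(x_i)\big)\Big)^+ .
\]
This turns $b_t(\omega_{t-1})$ into a network $g^j_t$ with two hidden layers.

If two boxes are disjoint, then in some coordinate their functions $\chi^j$ sum to at most one. Their functions $\psi^j$ are thus never positive at the same point. It follows that $|g^j_t|\le\lambda'$ and $\operatorname{Lip}(g^j_t)\le2\lambda'T\ell J$.

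4) \emph{A hedge on all paths.} Let $H_j$ be $v(\xi)+h_\xi$ with the positions replaced by $g^j_t$. Its price is $v(\xi)$. Fix $x\in\R^T$. For all but at most $T$ indices $j$, no coordinate of $x$ lies in a removed interval. For those $j$, comparison with the rounded path gives
\[
H_j(x)\ge f(x)-(3\lambda+1)\sum_tr(x_t).
\]
Any two of the $H_j(x)$ differ by at most $4\lambda'\sum_t|x_t|$. Hence
\[
\frac1J\sum_jH_j(x)+\sum_t\Gamma(x_t)\ge f(x),\qquad\Gamma(x):=4\lambda r(x)+\frac{4|x|}{Tq}.
\]

It remains to hedge $\Gamma(x_t)$ with instruments that are available. The function $\Gamma$ is convex and $8\lambda$-Lipschitz. Let $\bar\Gamma$ be its moving average over intervals of radius $1/\ell$. Then $\bar\Gamma'$ is continuous and piecewise affine, and $\Gamma\le\bar\Gamma\le\Gamma+8\lambda/\ell$. By convexity,
\[
\Gamma(x_t)\le\Gamma(x_T)+8\lambda/\ell-\bar\Gamma'(x_t)(x_T-x_t).
\]
The right side is a hedge of price at most $13\lambda/\ell+4/(Tq)=17/(Tq)$. Adding these $T$ hedges to $J^{-1}\sum_jH_j$, we obtain $h$ with
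\begin{equation}\label{eq:lift}
h\ge f,\qquad p(h)\le v(\xi)+17/q .
\end{equation}

Its networks have width at most $T^{CK}$. The quantities in \eqref{eq:bounds} are at most a fixed power of $T$, and we choose $\kappa$ accordingly. Together with \eqref{eq:grid}, this proves (a).

\medskip
(b) We use a VC-dimension argument in the manner of \cite{Y}. Take the marginals of Example \ref{ex:dates} and put $A=\bigcup_bA_b$. The law $\pi$ under which $X'$ is uniform on $A$, with an independent last step $\pm\frac12$, lies in $\cQ$. For $\sigma\in\{-1,1\}^A$ set
\begin{align*}
g_\sigma(x')&=\sum_{y\in A}\sigma_y\big(r-\|x'-y\|\big)^+,\\
f_\sigma(x)&=g_\sigma(x')\,[\Delta x_T]-r\big(|\Delta x_T|-\tfrac12\big)^+,
\end{align*}
where $[\,\cdot\,]$ clips to $[-\frac12,\frac12]$. The summands of $g_\sigma$ are nonzero on disjoint sets, so $g_\sigma$ is $1$-Lipschitz. Hence $\operatorname{Lip}(f_\sigma)\le\frac12+2r\le1$. Also $f_\sigma\le g_\sigma(x')\Delta x_T$, with equality under $\pi$, so $\phi(f_\sigma)=\int f_\sigma\,d\pi=0$.

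Suppose that $\phi^m(f_\sigma)\le\eps$ for all $\sigma$. Given $\sigma$, choose $h\in\cH^m$ with $h\ge f_\sigma$ and $p(h)\le2\eps$. For $y\in A$ let $y^\pm$ be its two continuations. The function
\[
d(y)=h(y^+)-h(y^-)=g_T(y)+h_T(y_{T-1}+\tfrac12)-h_T(y_{T-1}-\tfrac12)
\]
is a network with two hidden layers of width $3m$. It satisfies
\[
|d(y)-r\sigma_y|\le(h-f_\sigma)(y^+)+(h-f_\sigma)(y^-).
\]
The right side has mean at most $4\eps=r/8$ over $A$. Thus $d$ has the sign $\sigma_y$ on at least three quarters of $A$.

By Hoeffding's inequality, one sign pattern serves at most a fraction $e^{-|A|/8}$ of all $\sigma$. The networks therefore realize at least $e^{|A|/8}$ patterns on $A$, and by Sauer's lemma their VC-dimension is at least $c|A|$. For ReLU networks of bounded depth with $W$ parameters, this dimension is at most $CW\log W$ \cite{BHLM}. Here $W\le Cm(m+T)$ and $|A|\ge T^{c/\eps^2}$. For small $\eps_0$ this forces $m>T^{c/\eps^2}$, with a smaller $c$. \qed

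\subsection{Proof of Theorem \ref{thm:update}}\label{sec:sgd}

(a) We keep the notation of Section \ref{sec:width}(a) and write $h_\xi=\langle\xi,\Phi\rangle$. Let $\theta$ be uniform on $G^T$, and let $\gamma=\lceil qT\log|G|\rceil$. The penalized objective
\[
\Psi(\xi)=\frac1\gamma\log\int e^{\gamma(\tilde f-h_\xi)}\,d\theta
\]
is convex, and $v-1/q\le\Psi\le v$. Its gradient is $-\int\Phi\,d\theta^\xi$, where $d\theta^\xi/d\theta$ is proportional to the integrand.

The hedge has the form $h_\xi=\sum_tc_t(\omega_{t-1},y_t)$. Put $W_T=e^{\gamma\tilde f}$ and
\[
W_{t-1}(\omega)=\sum_{y\in G}e^{-\gamma c_t(\omega,y)}\,W_t\big(\omega_t(\omega,y)\big).
\]
Drawing $y_1,\dots,y_T$ in turn, with probabilities proportional to these summands, gives an exact sample from $\theta^\xi$ at cost $T^{CK}$. The corresponding recursion with maxima computes $v(\xi)$.

Choose integers $R_1\ge\operatorname{diam}\Xi$ and $R_2\ge\max|\Phi|$, in the Euclidean norm, both at most $T^{CK}$. Put $N=(qR_1R_2)^2$ and $\xi_1=0$. For $i<N$, draw $Y_i$ from $\theta^{\xi_i}$ and set
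\[
\xi_{i+1}=\operatorname{proj}_\Xi\big(\xi_i+\Phi(Y_i)/(qR_2^2)\big).
\]
The projection has polynomial cost, since $\Xi$ is a product of $\ell^1$-balls and intervals.

The standard bound for projected stochastic gradient descent \cite[Section 2]{NJLS} says that the average $\bar\xi$ of the iterates satisfies
\[
\E\Psi(\bar\xi)\le\min_\Xi\Psi+R_1R_2/\sqrt N .
\]
Thus $\E v(\bar\xi)\le\min_\Xi v+2/q$. Return the hedge \eqref{eq:lift} for $\bar\xi$. By \eqref{eq:grid}, its expected price is at most $\phi(f)+110/q\le\phi(f)+\eps$.

\medskip
(b) Take the marginals of Example \ref{ex:dates}, and suppose that a method uses at most $L^k/4$ evaluations. Run it on the payoff $0$. For some $b$ it evaluates a point of $\{f_b>0\}$ with probability at most $1/4$. On $f_b$ it then returns a number within $\eps$ of zero with probability at least $\frac23-\frac14>\frac13$. Since $\phi(f_b)=32\eps$, the method fails on $f_b$. \qed

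\appendix
\section{Correcting the marginals of a martingale}

Section \ref{sec:width} needs a polynomial form of the stability of martingale transport on the line; see \cite{BP,W} for the qualitative theory. The following crude bound is enough. Its proof uses the potential theory of Skorokhod embeddings in the spirit of \cite{R}.

\begin{lemma}\label{lem:cal}
Let $M$ be a square integrable martingale with $M_0=0$. Suppose that $|\E(M_t-k)^+-u_t(k)|\le\delta$ for all $t\in\cT$ and $k\in\R$. Then $M$ can be coupled with some $Y$ with law in $\cQ$ such that, for every integer $L\ge1$,
\[
\E\|M-Y\|\le6T/L+24L^2T^2\delta .
\]
\end{lemma}

\begin{proof}
We may assume that every date is a maturity. Indeed, put $u_0(k)=(-k)^+$. For $t\notin\cT$, let $t^-$ be the preceding element of $\cT\cup\{0\}$, and set
\[
u_t(k)=\max\{u_{t^-}(k),\ \E(M_t-k)^+-\delta\}.
\]
These functions are convex, increase in $t$, and lie between $u_0$ and $u_T$. So they are the call functions of marginals, and they satisfy the hypothesis.

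For an integrable stopping time $\tau$ of a Brownian motion $B$, put $U_\tau(k)=\E(B_\tau-k)^+$. This is increasing in $\tau$, and
\begin{equation}\label{eq:mod}
U_{\sigma\vee\tau}+U_{\sigma\wedge\tau}=U_\sigma+U_\tau .
\end{equation}

1) Let $u$ be one of the $u_t$, and let $\alpha\le\sigma$ be integrable stopping times with $U_\alpha\le u$ and $U_\sigma\le u+\eta$. We claim that some $\rho$ between $\alpha$ and $\sigma$ has $U_\sigma-\eta\le U_\rho\le u$.

Consider all integrable stopping times $\rho$ between $\alpha$ and $\sigma$ with $U_\rho\le u$. They satisfy $\E\rho=\E B_\rho^2\le1$, and the class is closed under increasing limits. Successive almost maximal increases of $\E\rho$ thus lead to a maximal element $\rho$. Let $F=\{U_\rho=u\}$, a closed set.

Then $B_\rho\in F$ almost surely on $\{\rho<\sigma\}$. Otherwise there is an interval $(a,b)$, on which $u-U_\rho\ge b-a$, that contains $B_\rho$ with positive probability on this event. Continue such paths until $\sigma$ or until they leave $(a,b)$. This changes $U_\rho$ only on $(a,b)$, and by at most $b-a$, which contradicts maximality.

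Consequently the function
\[
(U_\sigma-U_\rho)(k)=\E\big[(B_\sigma-k)^+-(B_\rho-k)^+;\ \rho<\sigma\big]
\]
is convex on each component of $F^c$. It is at most $\eta$ on $F$ and vanishes at $\pm\infty$. So it is at most $\eta$ everywhere, as claimed.

The same construction with $\sigma=\infty$ gives $\rho\ge\alpha$ with $B_\rho\in F$ almost surely. Then $u-U_\rho\ge0$ is convex on each component of $F^c$ and vanishes at its ends. In this case, therefore, $U_\rho=u$.

2) Write $M_t=B_{\sigma_t}$. Starting from $\tau_0=\sigma_0=0$, we construct increasing $\tau_t$ with
\[
U_{\tau_t}=u_t,\qquad U_{\tau_t\wedge\sigma_t}\ge u_t-2t\delta .
\]
Given $\tau_{t-1}$, put $\sigma=\tau_{t-1}\vee\sigma_t$. By \eqref{eq:mod}, $U_\sigma\le u_t+(2t-1)\delta$. Step 1 gives $\rho$ between $\tau_{t-1}$ and $\sigma$ with $U_\sigma-(2t-1)\delta\le U_\rho\le u_t$. It then gives $\tau_t\ge\rho$ with $U_{\tau_t}=u_t$. Since $\rho\vee\sigma_t=\sigma$,
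\[
U_{\sigma_t}-U_{\tau_t\wedge\sigma_t}\le U_{\sigma_t}-U_{\rho\wedge\sigma_t}=U_\sigma-U_\rho\le(2t-1)\delta .
\]
This completes the induction. The process $Y_t=B_{\tau_t}$ has its law in $\cQ$.

3) Let $x=B_{\tau_t\wedge\sigma_t}$, and let $y$ be either $M_t$ or $Y_t$. Then $\E[y\mid x]=x$ and $\E x^2\le1$. Put $\Lambda_k=(y-k)^+$ on $\{x\le k\}$, and $\Lambda_k=(k-y)^+$ on $\{x>k\}$. By step 2,
\[
\E\Lambda_k=\E(y-k)^+-\E(x-k)^+\le2T\delta .
\]

Consider the $2L^2+1$ strikes $i/L$ with $|i|\le L^2$. If $x\le L$, the smallest strike $k\ge x$ gives
\[
(y-x)^+\le1/L+(|x|-L)^++\Lambda_k .
\]
If $x>L$, then $(x-y)^+\le x-L+\Lambda_L$. Given $x$, the positive and negative parts of $y-x$ have the same mean. Hence
\[
\E|y-x|\le2\Big(\frac1L+\frac1{4L}+(2L^2+1)\,2T\delta\Big)\le\frac3L+12L^2T\delta .
\]
Adding over the two choices of $y$ and over $t$ proves the lemma.
\end{proof}

\end{document}
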